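# Monosynaptic inference in reciprocally connected pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jitter methods detect a synapse by holding the presynaptic spike train fixed and resampling the postsynaptic one. In a reciprocally connected pair, however, the fixed train contains responses to the very spikes being resampled. We ask what remains of monosynaptic inference when the return path is arbitrary and only a lower bound on the loop delay is known. Feedback inhibition alone can make interval jitter report an excitatory synapse with probability tending to one. Nevertheless, we show that injected synchrony still admits unbiased estimators, finite-sample confidence intervals and tests of exact size, with no model for the feedback or for the slow background. We then determine what this robustness costs. Under Poisson background firing, we find the least variance of any feedback-robust unbiased estimator, at every recording length. We also find the greatest local asymptotic power of any feedback-robust test, and attain it with a resampling test of exact size. For 1 ms bins, 10 ms intervals, a 4 ms loop and sparse memoryless presynaptic firing, both costs are about 5%.

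## 1 Introduction

A brief excess of spikes in one neuron, a few milliseconds after the spikes of another, is the main evidence for a synapse that extracellular recordings provide. Shared slow inputs also produce coincidences, and they may vary too quickly to be estimated. Conditional inference avoids estimating them. It divides time into short intervals and assumes only that background spikes are placed uniformly, given their number in each interval (Amarasingham et al. 2012).

Platkiewicz et al. (2019) built the *injected synchrony model* on this idea. The postsynaptic (target) train is a conditionally uniform background plus $\theta$ spikes locked to the presynaptic (reference) train. They gave confidence intervals for $\theta$, and an estimator that is unbiased under either of two side conditions. Saccomano et al. (2024) removed the side conditions and included inhibition. Both studies treat the background as uniform given the reference spikes, including those that lie in its future.

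This is a strong assumption in the circuit that motivated the model, the connection from hippocampal pyramidal cells to interneurons (English et al. 2017), because interneurons inhibit pyramidal cells. When the two recorded cells form a loop, a reference spike is evidence that the target has just been silent. The background is then not uniform given the reference, however slowly its rate varies.

Here we allow the reference to depend on the target's past in any way, after a delay. We show where the existing methods fail, construct replacements with finite-sample guarantees, and prove matching bounds on variance and power. Feedback has long been studied in panel econometrics, and several of our ideas have antecedents there and elsewhere. They are identified in Section 3.1.

## 2 Results

This section describes the model and the procedures. Formal statements and proofs are in the Methods.

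### 2.1 Formulation

Time consists of $m$ intervals of $\Delta\ge2$ bins each. Put $X_t=1$ if bin $t$ follows a reference spike at the monosynaptic lag, and $X_t=0$ otherwise. We call these bins *synchronous* and *free*, respectively. The target's spike count in bin $t$ is

$$T_t=B_t+I_t,\qquad I_t=0\ \text{ whenever } X_t=0 .$$

Only $X$ and $T$ are observed. The synchrony count is $S=\sum_tX_tT_t$, and the quantity of interest is $\theta=\sum_tI_t$. Nothing more is assumed about the injected counts $I_t$, which may be negative. We write $|T|=\sum_tT_t$.

Let $k_t$ be the number of bins from $t$ to the end of its interval, inclusive, and let $n_t$ be the number of background spikes in those bins. The *model with loop delay* $d\ge1$ requires a filtration $(\mathcal F_t)$, with $\mathcal F_t=\mathcal F_0$ for $t<0$, that satisfies two conditions.

1. **Slow background.** $B_t$ is $\mathcal F_t$-measurable, $n_t$ is $\mathcal F_{t-1}$-measurable, and $B_t$ is $\mathrm{Binomial}(n_t,1/k_t)$ given $\mathcal F_{t-1}$.
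2. **Delayed feedback.** $X_t$ is $\mathcal F_{t-d}$-measurable.

The null hypothesis of no synapse is this model with $I=0$.

The first condition describes independent uniform placement of each interval's spikes, revealed one bin at a time. The interval counts may have any joint distribution. The original model is the case in which $\mathcal F_0$ contains these counts and all of $X$.

For an example with a loop, take two Poisson backgrounds with arbitrarily co-modulated rates that are constant on intervals. Let each neuron's spikes add or delete spikes in the other after a fixed lag. Both directions then satisfy the model, with $d$ equal to the sum of the two lags. With 1 ms bins and 2 ms each way, $d=4$. Any smaller value of $d$ is also valid.

### 2.2 What feedback does to interval jitter

Feedback that only moves reference spikes within their intervals is harmless. If the interval counts of $B$ and $X$ are determined in advance, then $S-\theta$ has exactly the usual jitter distribution (Proposition 1a).

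Feedback that changes the number of reference spikes can invalidate the test. Suppose there is no forward synapse, the target is homogeneous Poisson, and each target spike silences the reference for $\Delta-d$ bins. The resulting trough at negative lags lowers the jitter baseline. Jitter correction then attributes a fraction

$$\frac{(\Delta-d)(\Delta-d+1)}{2\Delta^2}\tag{1}$$

of all synchronies to a synapse, and the jitter $p$-value tends to zero (Proposition 1b). For $\Delta=10$ and $d=4$, the fraction is 21%.

### 2.3 Point and interval estimation of $\theta$

Number the bins of an interval $1,\dots,\Delta$. Let $\mathcal X\subset\{0,1\}^\Delta$ be the set of patterns that $X$ can take in an interval. For estimation we assume, as in earlier work, that every pattern has a free bin. Write

$$x^{(t)}=(x_1,\dots,x_{\min(t+d-1,\Delta)})$$

for the part of a pattern that a target spike in bin $t$ cannot influence. A *weighting rule* is a map $v:\mathcal X\to\mathbb R^\Delta$ such that

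$$v_t(x)=0\text{ if }x_t=1,\qquad \sum_{t=1}^\Delta v_t(x)=\Delta,\qquad v_t(x)\text{ depends only on }x^{(t)}.\tag{2}$$

Apply the rule in every interval, put $w_t=1-v_t$, and define

$$\hat\theta_v=\sum_t w_tT_t,\qquad \hat V=\sum_t v_t(v_t-1)T_t .\tag{3}$$

Under any feedback, $\hat\theta_v$ is unbiased for $\theta$ and $\hat V$ is unbiased for its mean squared error. There is also a closed-form confidence interval with finite-sample coverage (Theorem 1).

**A simple rule.** Suppose $d\ge2$ and no interval has more than one synchronous bin. In an interval whose synchronous bin is $t$, discard the bins at or before $t-d$. Let $\ell$ be the number of remaining bins and $M$ the number of target spikes in them. The interval's contribution to the estimate is

$$\frac{T_t-M/\ell}{1-1/\ell}.\tag{4}$$

Intervals without a synchronous bin contribute nothing. This is the formula of Platkiewicz et al., applied to an interval cut at one loop delay before the synchronous bin.

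**The best rule.** Let $\pi$ be a working distribution of patterns, with support $\mathcal X$. With $1/0=\infty$ and $1/\infty=0$, define backwards from $G_{\Delta+1}=0$

$$\gamma_t=\frac1{E_\pi[\,1/G_{t+1}\mid x^{(t)}]},\qquad G_t=1-x_t+\gamma_t .\tag{5}$$

Thus $G_t$ forecasts the number of free bins remaining, through nested harmonic means. Put $v_t^*=0$ on synchronous bins and

$$v_t^*=\frac{\Delta-v_1^*-\dots-v_{t-1}^*}{G_t}\tag{6}$$

on free bins. A wrong choice of the probabilities $\pi$ affects the variance but introduces no bias.

To measure the cost of robustness we use a *Poisson benchmark*. Its patterns are independent with law $\pi$. Its background counts are independent $\mathrm{Poisson}(\lambda)$ variables, independent of the patterns. Each synchronous bin independently receives one injected spike with probability $p$.

Among all estimators, linear or not, that are unbiased under feedback, the least mean squared error at the benchmark is exactly

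$$m\lambda\left(\Delta^2E_\pi[1/G_1]-\Delta\right),\tag{7}$$

and $\hat\theta_{v^*}$ attains it (Theorem 2). For $d\ge\Delta$, $G_1$ is the number of free bins and $\hat\theta_{v^*}$ is the estimator of Saccomano et al. (2024).

### 2.4 Detection by quota resampling

We cannot generate surrogate pairs of trains, because we do not know how the reference would have responded to a surrogate target. We therefore resample single bins.

Write $(x,y)$ for the reference pattern and target counts in one interval, and let $N=\sum_ty_t$. The *history* of bin $t$ is

$$\eta_t=(t,\,N,\,y_1,\dots,y_{t-1},\,x^{(t)}).$$

Under the null hypothesis, a history $\eta$ determines $n_t$ and $k_t$, and hence the binomial law of the next count. Let $Y_\eta$ have that law. Choose a score $\psi(\eta,\cdot)$ with $E\psi(\eta,Y_\eta)=0$. The *quota test* has four steps.

1. Set aside the first $m_0=\lceil\sqrt m\rceil$ intervals as a pilot. The quota $q_\eta$ is $\lfloor m/m_0\rfloor$ times the number of occurrences of $\eta$ in the pilot.
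2. In the remaining data, record $\psi(\eta,T_t)$ at the first $q_\eta$ bins with history $\eta$. Fill any shortfall with independent simulated copies of $\psi(\eta,Y_\eta)$.
3. Let $Z$ be the sum of all recorded and simulated scores.
4. Compare $Z$ with the distribution it would have if every score were simulated. Reject above the upper $\alpha$ quantile, randomizing at the boundary.

The quotas prevent feedback from changing how many terms of each kind enter $Z$. The rejection probability is exactly $\alpha$ under every null distribution, at every recording length.

The test also loses no asymptotic power. Consider any smooth local alternative with independent, identically distributed intervals, possibly including co-modulation and real feedback. With a suitable score, the quota test is asymptotically most powerful among all tests that are valid under feedback (Theorem 3).

At the Poisson benchmark the optimal score is

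$$\psi(\eta_t,y_t)=h_t\,(y_t-n_t/k_t),\qquad h_t=x_t-E_\pi[\bar x_{>t}\mid x^{(t)}].\tag{8}$$

Here $\bar x_{>t}$ is the average of $x_{t+1},\dots,x_\Delta$, and the last bin has score zero. One may estimate $\pi$ from the pilot, so the test needs no knowledge of $\pi$, $\lambda$ or $p$.

### 2.5 The cost of allowing feedback

Suppose the $X_t$ in the benchmark are independent Bernoulli variables and $d\le\Delta$. The efficiency of the best robust test, relative to interval jitter, is

$$1-\frac{H_\Delta-H_d-(d-1)\left(\frac1d-\frac1\Delta\right)}{\Delta-1},\tag{9}$$

where $H_n=\sum_{i=1}^n1/i$ (Corollary 2). Efficiency is the limiting ratio of the recording lengths needed for equal power against weak synapses. It does not depend on either firing rate.

Table 1 shows (9) together with the cost for estimation when the reference is sparse (Corollary 1). In the sparse limit, the simple rule (4) is optimal for $d\ge2$.

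**Table 1.** The cost of robustness for $\Delta=10$.

| Loop delay $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Detection efficiency | 0.786 | 0.886 | 0.930 | 0.956 | 0.973 | 1 |
| Variance inflation, sparse limit | $\infty$ | 1.165 | 1.085 | 1.050 | 1.030 | 1 |

The infinite entry comes from synchronies in the last bin of an interval. When $d=1$, an unbiased estimator must collect a baseline for them in advance, even in intervals where the reference turns out to be silent.

## 3 Discussion

Separation of timescale still supports exact inference in a reciprocal circuit. The only additional physiological input is a lower bound on the loop delay, and at realistic delays the benchmark costs are small.

### 3.1 Related methods

An alternative is to fit both directions of a connection in a parametric model of the cross-correlogram (Kobayashi et al. 2019). This estimates the return path, at the price of assuming its form.

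In econometric terms, an interval is a unit with a fixed effect, and the reference is a predetermined regressor. The bias (1) is of the kind described by Nickell (1981). The residuals in (8) are, up to scaling, the forward orthogonal deviations of Arellano and Bover (1995). They also appear in the skill scoring of card-guessing experiments (Diaconis and Graham 1981). Farrington et al. (2009) treat a related problem for event-dependent exposures in epidemiology.

Chamberlain (2022) showed that feedback can destroy the identification of average effects in subpopulations; see Bonhomme (2025) for a review. The total $\theta=|T|-|B|$ avoids this obstruction because only the total background count has to be estimated.

The closest general theory is that of Bonhomme et al. (2025). For independent units with a parametric outcome model, they characterize all feedback-robust moment conditions and derive asymptotic efficiency bounds. The last condition in (2) and the projection in Theorem 3 are counterparts of their constructions. Our results add finite-sample inference under dependence between intervals, an attained finite-sample variance bound for an unmodeled realized effect, and a test of exact size that reaches the asymptotic power bound.

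Two probabilistic ideas are also borrowed. Proposition 1a is an instance of predictable sampling from exchangeable sequences (Kallenberg 1988). Replacing random visit counts by fixed quotas is a classical device for proving limit theorems about Markov chains (Billingsley 1961), which we use here to define the test.

### 3.2 Limitations

The partition into intervals is assumed known, and the background has no refractoriness or bursting of its own. The variance bound concerns the Poisson benchmark. The power bound is asymptotic, and in short recordings the quotas will waste data. We do not claim that the confidence intervals are shortest, and we have not applied the methods to recordings.

## 4 Methods

When a single interval is under discussion, its bins are numbered $1,\dots,\Delta$, so $k_t=\Delta-t+1$. We write $N_j$ and $r_j$ for the sums of $B$ and $X$ over interval $j$, and $\mathbf N=(N_1,\dots,N_m)$. We set $0^0=1$.

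### 4.1 A product identity

**Lemma 1.** *Let $z_t\ge0$ be $\mathcal F_{t-1}$-measurable, with sum $\Delta$ over each interval. Then, for every $j$,*

$$E\Big[\prod_{t\in\text{interval }j}z_t^{B_t}\ \Big|\ \mathcal F_{(j-1)\Delta}\Big]=1 .$$

*Consequently $E[\prod_tz_t^{B_t}\mid\mathcal F_0]=1$.*

**Proof.** Work in one interval and let $a_t=(\Delta-z_1-\dots-z_{t-1})/k_t$. We show by backward induction that

$$E\Big[\prod_{s\ge t}z_s^{B_s}\ \Big|\ \mathcal F_{t-1}\Big]=a_t^{n_t}.$$

For $t=\Delta$, we have $B_t=n_t$ and $z_t=a_t$. For $t<\Delta$, both $z_t$ and $a_{t+1}$ are $\mathcal F_{t-1}$-measurable, so the binomial theorem gives

$$E\big[z_t^{B_t}a_{t+1}^{\,n_t-B_t}\mid\mathcal F_{t-1}\big]=\Big(\frac{z_t+(k_t-1)a_{t+1}}{k_t}\Big)^{n_t}=a_t^{n_t}.$$

Since $a_1=1$, the first claim follows. The second follows by conditioning on successive intervals. ∎

### 4.2 Interval jitter

**Proposition 1.**

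*(a) If all $N_j$ and $r_j$ are $\mathcal F_0$-measurable, then, given $\mathcal F_0$, $S-\theta$ is distributed as a sum of independent $\mathrm{Binomial}(N_j,r_j/\Delta)$ variables.*

*(b) Let $d<\Delta$ and $I=0$. Let $(B_t)_{t\in\mathbb Z}$ be independent $\mathrm{Poisson}(\lambda)$ variables with $\lambda>0$. Let $(\xi_t)$ be an independent i.i.d. Bernoulli sequence with positive mean, and put*

$$X_t=\xi_t\,\mathbb 1\{B_s=0\text{ for all }t-\Delta<s\le t-d\}.$$

*This law belongs to the null hypothesis. As $m\to\infty$, almost surely, $(S-\sum_jr_jN_j/\Delta)/S$ tends to (1) and the upper-tail interval jitter $p$-value tends to zero.*

**Proof.** (a) For $u>0$, apply Lemma 1 with $z_t=(1+uX_t)/(1+ur_j/\Delta)$ in interval $j$. Since $S-\theta=\sum_tX_tB_t$,

$$E[(1+u)^{S-\theta}\mid\mathcal F_0]=\prod_j(1+ur_j/\Delta)^{N_j}.$$

This is the required generating function.

(b) The model holds with $\mathcal F_t=\sigma(\xi,\mathbf N,(B_s)_{s\le t})$ for $t\ge0$. Let $\rho=EX_t>0$. Then $E[X_tB_s]$ equals zero if $d\le t-s<\Delta$, and $\rho\lambda$ otherwise. An interval contains $(\Delta-d)(\Delta-d+1)/2$ pairs $(t,s)$ of the first kind. By the ergodic theorem,

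$$\frac Sm\to\Delta\rho\lambda,\qquad \frac1m\Big(S-\sum_j\frac{r_jN_j}\Delta\Big)\to\rho\lambda\,\frac{(\Delta-d)(\Delta-d+1)}{2\Delta}.$$

The jitter distribution has mean $\sum_jr_jN_j/\Delta$ and variance at most $|T|/4=O(m)$. By Chebyshev's inequality, the $p$-value is $O(1/m)$. ∎

### 4.3 Unbiasedness and confidence intervals

**Theorem 1.** *Assume the model with loop delay $d$ and patterns in $\mathcal X$. Let $v$ be a weighting rule.*

*(a) If $E|B|<\infty$, then $E[\hat\theta_v-\theta]=0$ and $E(\hat\theta_v-\theta)^2=E\hat V$.*

*(b) Fix $u\in(0,1)$ with $u\max_{t,x}|w_t(x)|<1$. Define*

$$\Lambda(\pm u)=\frac{\sum_tT_t\log(1\pm uw_t)-\log(2/\alpha)}{\log(1\pm u)}.$$

*Then $P\{\Lambda(u)\le\theta\le\Lambda(-u)\}\ge1-\alpha$.*

**Proof.** The weight $w_t$ is $\mathcal F_{t-1}$-measurable, because $X_1,\dots,X_{t+d-1}$ are. The weights sum to zero over each interval and equal one wherever $I_t\ne0$. Thus $\hat\theta_v-\theta=\sum_jD_j$, where $D_j$ is the sum of $w_tB_t$ over interval $j$.

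(a) Apply Lemma 1 to interval $j$ with $z_t=1+uw_t$ and $|u|$ small. The conditional expectation is a polynomial in $u$ of degree at most $N_j$, and it is identically one. Its linear and quadratic coefficients give

$$E[D_j\mid\mathcal F_{(j-1)\Delta}]=0,\qquad E[D_j^2\mid\mathcal F_{(j-1)\Delta}]=E\Big[\sum_{t\in\text{interval }j}w_t^2B_t\ \Big|\ \mathcal F_{(j-1)\Delta}\Big].$$

The $D_j$ are therefore square-integrable martingale differences, and

$$E(\hat\theta_v-\theta)^2=E\sum_tw_t^2B_t.\tag{10}$$

Now $w_t^2-w_t=v_t(v_t-1)$ vanishes on synchronous bins. Hence $\sum_tw_t^2B_t=\hat V+\sum_jD_j$, which proves (a).

(b) For either sign,

$$\sum_tB_t\log(1\pm uw_t)=\sum_tT_t\log(1\pm uw_t)-\theta\log(1\pm u).$$

By Lemma 1 and Markov's inequality, this exceeds $\log(2/\alpha)$ with probability at most $\alpha/2$. Solving the two inequalities for $\theta$ gives the interval. ∎

For fixed $v$ and $\alpha$, Taylor expansion at small $u$ puts the endpoints at

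$$\hat\theta_v\mp\Big(\frac{u\hat V}2+\frac{\log(2/\alpha)}u\Big)+O(1+u^2|T|).$$

One should therefore fix $u$ near $\sqrt{2\log(2/\alpha)/V}$, where $V$ is an advance guess of $\hat V$.

### 4.4 The least variance

Call an estimator $\hat\theta(X,T)$ *robustly unbiased* if $E[\hat\theta-\theta]=0$ under every law in the model with loop delay $d$, patterns in $\mathcal X$, $I\ge0$ and bounded spike counts.

**Theorem 2.** *Let $\pi$ have support $\mathcal X$, and let $\lambda>0$ and $p\in[0,1]$. At the Poisson benchmark, every robustly unbiased estimator has mean squared error at least (7). Equation (6) defines a weighting rule, and $\hat\theta_{v^*}$ attains (7).*

**Proof.** We show that every robustly unbiased estimator contains a weighting rule as its linear part, and then minimize over rules.

*Step 1: the linear part.* Assume the mean squared error is finite. Let $\zeta_t$ be the $\mathrm{Bernoulli}(p)$ injection variables. For a whole reference record $x\in\mathcal X^m$, put

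$$g(x,y)=E_\zeta\Big[\hat\theta\big(x,(y_t+x_t\zeta_t)_t\big)-\sum_tx_t\zeta_t\Big].$$

By Jensen's inequality, the mean squared error is at least $Eg(X,B)^2$. In particular, each $g(x,B)$ is square-integrable when $B$ is the Poisson background. Define

$$w_t(x)=\lambda^{-1}E[g(x,B)(B_t-\lambda)].$$

Conditionally on $\mathbf N$, this background has bounded counts and satisfies the model. We apply unbiasedness to three mechanisms driven by it.

First, take $X=x$. Then $E[g(x,B)\mid\mathbf N]=0$. It follows that $w_t(x)$ sums to zero over each interval.

Second, take $X=x$ and inject one further spike in a bin $t$ with $x_t=1$. Then $E[g(x,B+e_t)\mid\mathbf N]=1$, where $e_t$ is the $t$th unit vector. The Poisson identity $E[B_t\,g(x,B)]=\lambda E[g(x,B+e_t)]$ gives $w_t(x)=1$.

Third, let $x$ and $x'$ agree through bin $t+d-1$, and fix an integer $i\ge0$. Set $X=x$ if $B_t=i$, and $X=x'$ otherwise. This feedback has delay at least $d$, so $Eg(X,B)=0$. Subtracting $Eg(x',B)=0$ yields

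$$E\big[(g(x,B)-g(x',B))\,\mathbb 1\{B_t=i\}\big]=0.$$

Multiplying by $i-\lambda$ and summing over $i$ gives $w_t(x)=w_t(x')$.

Thus, once the patterns of all other intervals are fixed, $v=1-w$ restricted to any one interval satisfies (2). The variables $(B_t-\lambda)/\sqrt\lambda$ are orthonormal, so Bessel's inequality gives

$$Eg(x,B)^2\ge\lambda\sum_tw_t(x)^2.$$

Within an interval, $\sum w_t^2=\sum v_t^2-\Delta$. The mean squared error is therefore at least

$$m\lambda\Big(\inf_vE_\pi\sum_{t=1}^\Delta v_t^2-\Delta\Big),\tag{11}$$

with the infimum over weighting rules. By (10), a minimizing rule attains (11).

*Step 2: $v^*$ is a rule.* The first and third conditions in (2) are immediate. For the second, fix $x\in\mathcal X$. We have $\gamma_\Delta=0$. If $\gamma_s(x)=0$ and $x_s=1$, then $G_s(x)=0$, and so $\gamma_{s-1}(x)=0$ because $\pi(x)>0$. At the last free bin $t$ of $x$ we therefore have $\gamma_t=0$ and $G_t=1$. Equation (6) then brings the total weight to $\Delta$.

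*Step 3: minimization.* For any rule, let $b_t=\Delta-\sum_{s<t}v_s$. Both $b_t$ and $b_{t+1}$ are functions of $x^{(t)}$. With $0\cdot\infty=0$, we claim that

$$E_\pi\Big[\sum_{s\ge t}v_s^2\ \Big|\ x^{(t)}\Big]\ge b_t^2\cdot\frac1{G_t},\tag{12}$$

with equality for $v^*$. At $t=\Delta+1$, both sides vanish. Given (12) at $t+1$, the left side at $t$ is at least

$$v_t^2+(b_t-v_t)^2\cdot\frac1{\gamma_t},$$

again with equality for $v^*$. If $x_t=1$, then $v_t=0$ and $G_t=\gamma_t$, which gives (12). If $x_t=0$, the expression is minimized at $v_t=b_t/(1+\gamma_t)$, with value $b_t^2/(1+\gamma_t)$. This holds for $\gamma_t=0$ too, and the minimizer is (6).

Taking $t=1$ shows that the infimum in (11) is $\Delta^2E_\pi[1/G_1]$ and is attained by $v^*$. ∎

When $d\ge\Delta$, the third mechanism is not needed, and the bound holds for all estimators unbiased in the original model. When $d<\Delta$, Step 1 shows that the estimators of Platkiewicz et al. and Saccomano et al. are not robustly unbiased: their weight on bin 1 differs between the empty pattern and the pattern $e_\Delta$.

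**Corollary 1.** *Let $\pi$ give probability $\rho$ to each pattern $e_t$ and probability $1-\Delta\rho$ to the empty pattern. Divide (7) by the expected number $m\Delta\rho\lambda$ of accidental synchronies. As $\rho\to0$, the ratio tends to infinity if $d=1$. If $2\le d\le\Delta$, it tends to*

$$1+\frac1\Delta\Big(H_{\Delta-1}-H_{d-2}+\frac{d-1}{\Delta-1}\Big),\tag{13}$$

*which is the ratio achieved by rule (4).*

**Proof.** We must minimize

$$\frac{(1-\Delta\rho)\|w(0)\|^2+\rho\sum_t\|w(e_t)\|^2}{\Delta\rho}.$$

If $d=1$, then $w(0)$ and $w(e_\Delta)$ agree in their first $\Delta-1$ entries, and both sum to zero. Hence $w_\Delta(0)=1$ and the ratio diverges.

Let $d\ge2$ and $\ell_t=\min(\Delta,k_t+d-1)$. Rule (4) has $w(0)=0$. For $e_t$, it has $w=1$ on bin $t$, $w=-1/(\ell_t-1)$ on the other bins among the last $\ell_t$, and $w=0$ elsewhere. It satisfies (2), and its ratio is $\Delta^{-1}\sum_t\{1+1/(\ell_t-1)\}$, which equals (13).

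The optimal rule must therefore have $\|w(0)\|^2=O(\rho)$. By (2), the first $\Delta-\ell_t$ entries of $w(e_t)$ agree with those of $w(0)$, so they tend to zero. The other $\ell_t-1$ free entries then sum to $-1+o(1)$. By Cauchy–Schwarz, $\|w(e_t)\|^2\ge1+1/(\ell_t-1)-o(1)$. ∎

Table 1 reports (13) divided by its value $\Delta/(\Delta-1)$ at $d=\Delta$.

### 4.5 Exact size and greatest power

Call a law $Q$ for one interval $(x,y)$ a *null law* if $y_t$ is $\mathrm{Binomial}(n_t,1/k_t)$ given $\eta_t$, for every $t$, where $n_t=\sum_{s\ge t}y_s$. Then $Q^{\otimes m}$ belongs to the null hypothesis, with

$$\mathcal F_t=\sigma\big(\mathbf N,(T_s)_{s\le t},(X_s)_{s\le t+d}\big).$$

Fix a null law $Q$. Let the alternative $Q_m$ have density $1+s_m/\sqrt m$ with respect to $Q$, where $s_m\to s$ in $L^2(Q)$. Define

$$\psi^*(\eta_t,y_t)=E_Q[s\mid\eta_t,y_t]-E_Q[s\mid\eta_t],\qquad s^*=\sum_{t=1}^\Delta\psi^*(\eta_t,y_t),\qquad\sigma^2=E_Q(s^*)^2,$$

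with $\psi^*=0$ on histories of probability zero. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.**

*(a) For any score, which may depend on the pilot, the quota test rejects with probability exactly $\alpha$ under every law in the null hypothesis.*

*(b) For any sequence of level-$\alpha$ tests of the null hypothesis, the limit superior of the power against $Q_m^{\otimes m}$ is at most $\Phi(\sigma-z_\alpha)$.*

*(c) The power of the quota test with score $\psi^*$ tends to $\Phi(\sigma-z_\alpha)$.*

We use standard facts about local asymptotic normality (van der Vaart and Wellner 1996, Section 3.10). Suppose $P_m$ has density $1+f_m/\sqrt m$ with respect to $Q$, and $f_m\to f$ in $L^2(Q)$. Then $P_m^{\otimes m}$ is contiguous to $Q^{\otimes m}$, and under the latter

$$\log\frac{dP_m^{\otimes m}}{dQ^{\otimes m}}=\frac1{\sqrt m}\sum f-\frac12E_Qf^2+o_P(1),$$

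where the sum runs over intervals. Moreover, for centered $g\in L^2(Q)$, the law of $m^{-1/2}\sum g$ under $P_m^{\otimes m}$ tends to $\mathcal N(E_Q[fg],E_Qg^2)$. This is Le Cam's third lemma.

**Proof.** (a) Condition on $\mathcal F_{m_0\Delta}$, which fixes the quotas and the score. For real $u$, let $\varphi_\eta(u)=Ee^{u\psi(\eta,Y_\eta)}$. Under the null hypothesis $T=B$. The history of bin $t$ and the decision to record it are therefore $\mathcal F_{t-1}$-measurable.

It follows that the running product of $e^{u\psi(\eta_t,T_t)}/\varphi_{\eta_t}(u)$ over recorded bins is a martingale with mean one. It remains a martingale when the simulated terms are appended. At the end, each history has been used exactly $q_\eta$ times, so

$$E[e^{uZ}\mid\mathcal F_{m_0\Delta}]=\prod_\eta\varphi_\eta(u)^{q_\eta}.$$

This is the moment generating function of the fully simulated sum, which proves (a).

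(b) We construct a null law that imitates every part of the alternative except $s^*$. The $\sigma$-fields generated by

$$\eta_1,\ (\eta_1,y_1),\ \eta_2,\ (\eta_2,y_2),\ \dots$$

increase, and $s^*$ is the sum of alternate martingale increments of $s$ along this chain. Hence $f=s-s^*$ satisfies

$$E_Qf=0,\qquad E_Q[fs^*]=0,\qquad E_Q[f\mid\eta_t,y_t]=E_Q[f\mid\eta_t]\ \text{ for all }t.\tag{14}$$

Only finitely many outcomes have $N\le L$. We can therefore let $L_m\to\infty$ so slowly that

$$f_m=f\,\mathbb 1\{N\le L_m\}-E_Q[f\,\mathbb 1\{N\le L_m\}]$$

satisfies $|f_m|\le\sqrt m/2$ for large $m$. Also $f_m\to f$ in $L^2(Q)$. Let $P_m$ have density $1+f_m/\sqrt m$ with respect to $Q$.

Since $N$ is part of every history, $f_m$ satisfies the last identity in (14). By Bayes' formula, the law of $y_t$ given $\eta_t$ is the same under $P_m$ as under $Q$. Thus $P_m$ is a null law, and every test under consideration has level $\alpha$ under $P_m^{\otimes m}$.

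Subtracting the two likelihood expansions and using (14) gives

$$\log\frac{dQ_m^{\otimes m}}{dP_m^{\otimes m}}=\frac1{\sqrt m}\sum s^*-\frac{\sigma^2}2+o_P(1).$$

Its law tends to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $P_m^{\otimes m}$, and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $Q_m^{\otimes m}$. The Neyman–Pearson lemma now gives (b).

(c) If $\sigma=0$, the score vanishes and the randomized test has power $\alpha$. Assume $\sigma>0$, and work first under $Q^{\otimes m}$.

Let $p_\eta$ be the probability that history $\eta$ occurs in an interval, and let $\sigma_\eta^2=E\psi^*(\eta,Y_\eta)^2$. Then $\sum_\eta p_\eta\sigma_\eta^2=\sigma^2$. Let $C_\eta$ count the occurrences of $\eta$ after the pilot, and let $W$ be the sum of $s^*$ over the intervals after the pilot.

The difference $Z-W$ consists of the simulated terms minus the unrecorded ones. These are martingale differences, so

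$$\frac1mE(Z-W)^2=\sum_\eta\sigma_\eta^2\,\frac{E|C_\eta-q_\eta|}m.$$

Both $C_\eta/m$ and $q_\eta/m$ have mean at most $p_\eta$ and converge to $p_\eta$ in $L^1$. By dominated convergence, the right side tends to zero.

Now $W$ is independent of the pilot, and the law of $W/\sqrt m$ tends to $\mathcal N(0,\sigma^2)$. Hence the conditional law of $Z/\sqrt m$ given the pilot tends to the same limit, in probability. By (a), this conditional law is the one used to calibrate the test. The critical value divided by $\sqrt m$ therefore tends in probability to $\sigma z_\alpha$.

By contiguity, this limit and the relation $Z-W=o_P(\sqrt m)$ persist under $Q_m^{\otimes m}$. The pilot contributes $o_P(\sqrt m)$ to $\sum s^*$, and $E_Q[ss^*]=\sigma^2$. By the third lemma, the law of $Z/\sqrt m$ tends to $\mathcal N(\sigma^2,\sigma^2)$, which proves (c). ∎

**Corollary 2.** *At the Poisson benchmark with any pattern law $\pi$ and $p=c/\sqrt m$, $c>0$, the greatest limiting power is*

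$$\Phi\big(c\sqrt{J_d/\lambda}-z_\alpha\big),\qquad J_d=\sum_{t<\Delta}\Big(1-\frac1{k_t}\Big)E_\pi h_t^2 .$$

*If $J_d>0$, the quota test with score (8) attains it, also when $\pi$ is replaced by the empirical pattern law of the pilot. If $J_\Delta>0$, interval jitter has the same limiting power with $J_\Delta$ in place of $J_d$. For independent $\mathrm{Bernoulli}(\rho)$ variables $x_t$, with $0<\rho<1$ and $d\le\Delta$, the ratio $J_d/J_\Delta$ equals (9).*

**Proof.** Let $Q$ be the benchmark with $p=0$. The density of the alternative is $\prod_t\{1+px_t(y_t/\lambda-1)\}$, so

$$s=\frac c\lambda\sum_tx_t(y_t-\lambda).$$

Put $\varepsilon_t=y_t-n_t/k_t$ and $U_t=(n_t/k_t)\sum_{i\ge t}x_i$. For $t<\Delta$,

$$x_ty_t+U_{t+1}-U_t=(x_t-\bar x_{>t})\,\varepsilon_t ,$$

while $x_\Delta y_\Delta=U_\Delta$. Writing $\bar x$ for the average of the pattern and summing, we obtain

$$\sum_tx_ty_t=\bar xN+\sum_{t<\Delta}(x_t-\bar x_{>t})\,\varepsilon_t.\tag{15}$$

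Under $Q$, $x$ is independent of $y$, and the $\varepsilon_t$ are martingale differences given $N$, with $E\varepsilon_t^2=\lambda(1-1/k_t)$. Hence $\psi^*=(c/\lambda)h_t\varepsilon_t$ and $\sigma^2=c^2J_d/\lambda$. The factor $c/\lambda$ does not affect the test, so Theorem 3 applies to the score (8).

Now replace $h_t$ by its pilot estimate $\hat h_t$. This changes $Z/\sqrt m$ by a sum of martingale differences whose second moment is at most

$$\sum_\eta\frac{n_t}{k_t}\,E\Big[\frac{q_\eta}m(\hat h_t-h_t)^2\Big],$$

where $t$, $n_t$ and $x^{(t)}$ are read from $\eta$. Each term tends to zero and is at most $4p_\eta n_t/k_t$. These bounds sum to $4\lambda\Delta$. The change is therefore $o(1)$ in $L^2$, and the proof of Theorem 3(c) goes through.

For $d=\Delta$, (15) shows that $S$ minus its jitter mean equals $(\lambda/c)\sum s^*$, and that $J_\Delta=E_\pi\sum_t(x_t-\bar x)^2$. The jitter distribution is that of a sum of independent Bernoulli variables, with variance $\sum N\bar x(1-\bar x)\sim m\lambda J_\Delta$. The central limit theorem and the third lemma give the stated power of interval jitter.

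Finally, let the $x_t$ be independent $\mathrm{Bernoulli}(\rho)$ variables and write $k=k_t$. Of the $k-1$ later bins, $\min(d,k)-1$ belong to $x^{(t)}$. Thus

$$\Big(1-\frac1k\Big)\frac{E h_t^2}{\rho(1-\rho)}=\Big(1-\frac1k\Big)\Big(1+\frac{\min(d,k)-1}{(k-1)^2}\Big)=1-\frac{(k-d)_+}{k(k-1)}.$$

Summing over $k=2,\dots,\Delta$ gives

$$\frac{J_d}{\rho(1-\rho)}=\Delta-1-\Big[H_\Delta-H_d-(d-1)\Big(\frac1d-\frac1\Delta\Big)\Big],$$

and (9) follows. ∎

## References

Amarasingham A, Harrison MT, Hatsopoulos NG, Geman S (2012) Conditional modeling and the jitter method of spike resampling. *J Neurophysiol* 107:517–531

Arellano M, Bover O (1995) Another look at the instrumental variable estimation of error-components models. *J Econometrics* 68:29–51

Billingsley P (1961) Statistical methods in Markov chains. *Ann Math Statist* 32:12–40

Bonhomme S (2025) Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576

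Bonhomme S, Dano K, Graham BS (2025) Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569

Chamberlain G (2022) Feedback in panel data models. *J Econometrics* 226:4–20

Diaconis P, Graham R (1981) The analysis of sequential experiments with feedback to subjects. *Ann Statist* 9:3–23

English DF, McKenzie S, Evans T, Kim K, Yoon E, Buzsáki G (2017) Pyramidal cell-interneuron circuit architecture and dynamics in hippocampal networks. *Neuron* 96:505–520

Farrington CP, Whitaker HJ, Hocine MN (2009) Case series analysis for censored, perturbed, or curtailed post-event exposures. *Biostatistics* 10:3–16

Kallenberg O (1988) Spreading and predictable sampling in exchangeable sequences and processes. *Ann Probab* 16:508–534

Kobayashi R, et al (2019) Reconstructing neuronal circuitry from parallel spike trains. *Nat Commun* 10:4468

Nickell S (1981) Biases in dynamic models with fixed effects. *Econometrica* 49:1417–1426

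Platkiewicz J, Saccomano Z, McKenzie S, English D, Amarasingham A (2019) Monosynaptic inference via finely-timed spikes. arXiv:1909.08553

Saccomano Z, McKenzie S, Rotstein HG, Amarasingham A (2024) A causal inference approach of monosynapses from spike trains. arXiv:2405.02786

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer, New York
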